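\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{.5em}{}
\titleformat{\subsubsection}[runin]{\normalfont\itshape}{\thesubsubsection}{.5em}{}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vFDR}{\mathrm{vFDR}}
\newcommand{\gFDR}{\mathrm{gFDR}}

\title{Sparse-group SLOPE: corrected penalty sequences and a short proof of bi-level FDR-control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript revisits the result of Feser and Evangelou that sparse-group SLOPE (SGS) controls the variable and group false discovery rates under orthogonal designs. Both halves of that result are shown to be false for the stated penalty sequences, so it cannot be proved as written. For corrected sequences, the same two bounds are proved, with the same constants, for every partition and every signal. A single short argument, which compares the solutions at two responses, gives both. The corrected variable sequence is the Benjamini--Hochberg sequence. The corrected group sequence keeps a reduction for the variable penalty, as the original intended. The last term of the group sequence cannot be lowered, and nor can that of the variable sequence unless all groups are singletons.
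\end{abstract}

\section{Introduction}
In the linear model $y=\mathbf{X}\beta+\epsilon$, with $\mathbf{X}\in\RR^{n\times p}$ and Gaussian noise, variable selection is the task of finding the non-zero entries of $\beta$. The \textit{lasso} \citep{Tibshirani1996} does this with an $\ell_1$ penalty. \textit{SLOPE} \citep{Bogdan2015} sorts the coefficients and gives the larger ones larger weights. If the weights are the Benjamini--Hochberg (BH) critical values and the design is orthogonal, SLOPE controls the false discovery rate (FDR).

When the variables come in groups, errors can also be counted by group. \textit{Group SLOPE} (\textit{gSLOPE}) controls the resulting group FDR under orthogonal designs \citep{Brzyski2019}, and the p-filter \citep{Barber2017} controls both rates by working with p-values. Following the \textit{sparse-group lasso} of \citet{Simon2013}, \citet{Feser2023} added the SLOPE and gSLOPE penalties to form \textit{sparse-group SLOPE} (\textit{SGS}). Their main result (their Theorems 1 and 2) asserts that two sequences, vMax and gMax, give FDR-control at both levels. The assertion is repeated in \citet{Feser2025,Feser2026}, and we know of no other proof and no earlier correction.

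In this manuscript, that result is disproved, repaired, and given a short proof in its repaired form. SGS is recalled in \S\ref{sec:sgs}. The corrected theorems are stated in \S\ref{sec:thms}, the sequences are discussed in \S\ref{sec:seq}, and the counterexamples are given in \S\ref{sec:counter}. The proof (\S\ref{app:main}) uses two lemmas, where the original argument uses eight, and it assumes no earlier result on SLOPE. The arguments of \citet{Bogdan2015}, \citet{Brzyski2019} and \citet{Feser2023} delete a null variable or group and then need the reduced problem to make exactly one rejection fewer. That step is avoided here.

\section{Sparse-group SLOPE (SGS)}\label{sec:sgs}
Let $G_1,\dots,G_m$ partition $\{1,\dots,p\}$, with $p_g=|G_g|$. Write $b_S$ for the subvector of $b$ indexed by $S$, and $N(b)\in\RR^m$ for the vector with entries $N_g(b)=\sqrt{p_g}\,\|b_{G_g}\|_2$. SGS has a mixing parameter $\alpha\in[0,1]$, variable weights $v$ and group weights $w$. These enter only through
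\[
\nu:=\alpha v\in\RR^p,\qquad \omega:=(1-\alpha)w\in\RR^m,
\]
which are throughout deterministic, non-negative and non-increasing. For $x\in\RR^k$ with sorted magnitudes $|x|_{(1)}\ge\dots\ge|x|_{(k)}$, let
\[
J_\nu^{r}(x)=\sum_{l=1}^{k}\nu_{r+l}\,|x|_{(l)}
\]
be the sorted penalty that skips the first $r$ weights, and put $J_\nu=J_\nu^0$. The same notation is used for $\omega$. By the rearrangement inequality, any one-to-one matching of $\nu_{r+1},\dots,\nu_{r+k}$ with the magnitudes $|x_l|$ gives a lower bound for $J_\nu^r(x)$. The SGS estimate is
\begin{equation}\label{eq:sgs}
\hat\beta=\argmin_{b\in\RR^p}\Big\{\tfrac12\|y-\mathbf{X}b\|_2^2+P(b)\Big\},\qquad P(b)=J_\nu(b)+J_\omega(N(b)).
\end{equation}
This is the scaling used for the FDR results of \citet{Feser2023}.

\section{FDR-control}
The setting is that of the original theorems. All proofs are in \S\ref{app:proofs}.

\begin{problem}\label{prob}
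Let $\mathbf{X}^\top\mathbf{X}=\mathbf{I}_p$ and $\epsilon\sim\mathcal N(0,\mathbf I_n)$. After replacing $y$ by $\mathbf{X}^\top y$, we have $y\sim\mathcal{N}(\beta,\mathbf{I}_p)$, and $\hat\beta=\hat\beta(y)$ is the unique minimiser of $\frac12\|y-b\|_2^2+P(b)$. The aim is to identify the variables and groups on which $\beta$ is non-zero.
\end{problem}

A variable or group $B$ is \textit{null} if $\beta_B=0$, and \textit{selected} if $\hat\beta_B\ne0$. There are $p_0$ null variables and $m_0$ null groups. Let $R^v$ and $R^g$ count the selected variables and groups, and let $V^v$ and $V^g$ count the null ones among them. Then
\[
\vFDR=\mathbb{E}\left[\frac{V^v}{\max(R^v,1)}\right],\qquad \gFDR=\mathbb{E}\left[\frac{V^g}{\max(R^g,1)}\right].
\]
Fix $q_v,q_g\in(0,1)$. Let $Z\sim\mathcal N(0,1)$ have distribution function $\Phi$ and density $\phi$, and let $\mathbf Z_s\sim\mathcal N(0,\mathbf I_s)$. The BH critical values are $z_r=\Phi^{-1}(1-q_vr/(2p))$.

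\subsection{FDR Theorems.}\label{sec:thms}
At the variable level, the group weights play no part in the bound.

\begin{theorem}\label{thm:var}
In Problem \ref{prob}, for all $\beta$, $\nu$ and $\omega$,
\[
\vFDR\le p_0\max_{1\le r\le p}\frac{\PP(|Z|>\nu_r)}{r}.
\]
In particular, $\vFDR\le q_vp_0/p$ whenever
\begin{equation}\label{eq:v}
\alpha v_r\ge z_r,\qquad r=1,\dots,p.
\end{equation}
\end{theorem}

At the group level, the evidence in a group of size $s$ is measured after paying the $s$ smallest variable weights. Define
\[
T_s(u)=\max_{\|x\|_2\le1}\big\{u^\top x-J_\nu^{p-s}(x)\big\}\ge 0,\qquad u\in\RR^s,
\]
and let $H_s^{-1}$ be the quantile function of $T_s(\mathbf Z_s)$. By homogeneity, for $t\ge0$,
\begin{equation}\label{eq:T}
T_s(u)>t\iff u^\top x>J_\nu^{p-s}(x)+t\|x\|_2\ \text{ for some }x\in\RR^s.
\end{equation}

\begin{theorem}\label{thm:grp}
In Problem \ref{prob}, for all $\beta$, $\nu$ and $\omega$,
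\[
\gFDR\le\sum_{j:\,G_j\text{ null}}\ \max_{1\le r\le m}\frac{\PP\big(T_{p_j}(\mathbf Z_{p_j})>\sqrt{p_j}\,\omega_r\big)}{r}.
\]
In particular, $\gFDR\le q_gm_0/m$ whenever
\begin{equation}\label{eq:w}
(1-\alpha)w_r\ge\max_{j=1,\dots,m}\frac{H_{p_j}^{-1}(1-q_gr/m)}{\sqrt{p_j}},\qquad r=1,\dots,m.
\end{equation}
\end{theorem}

\subsection{Penalty sequences.}\label{sec:seq}
For any $\alpha\in(0,1)$, bi-level FDR-control is obtained by taking equality first in \eqref{eq:v} and then in \eqref{eq:w}. Both sequences are non-negative and non-increasing. There is also a closed-form choice. As $J_\nu^{p-s}(x)\ge\nu_p\|x\|_2$, we have $T_s(u)\le(\|u\|_2-\nu_p)_+$. So \eqref{eq:w} is satisfied by
\[
w_r=\max_{j=1,\dots,m}\frac{\big(F^{-1}_{\chi_{p_j}}(1-q_gr/m)-\alpha v_p\big)_+}{(1-\alpha)\sqrt{p_j}},
\]
where $F_{\chi_s}$ is the distribution function of $\|\mathbf Z_s\|_2$. Dropping the term $\alpha v_p$ only increases $w$. Hence the sum of the full BH and gSLOPE max penalties, called SGS Double by \citet{Feser2023}, controls both rates. The cases $\omega=0$ and $\nu=0$ give the FDR theorems for SLOPE and gSLOPE in Problem \ref{prob}.

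The last term of each sequence is forced by the following limits.

\begin{proposition}\label{prop:limit}
Let $\beta$ equal $0$ on $B$ and $M$ elsewhere, and let $M\to\infty$.
\begin{enumerate}
\item[(i)] If $B$ is one variable in a group of size at least two, then $\vFDR\to\PP(|Z|>\nu_p)/p$.
\item[(ii)] If $B$ is a group of size $s$, then $\gFDR\to\PP(T_s(\mathbf Z_s)>\sqrt s\,\omega_m)/m$.
\end{enumerate}
Hence, if $\gFDR\le q_gm_0/m$ for all $\beta$, then \eqref{eq:w} holds at $r=m$. If $\vFDR\le q_vp_0/p$ for all $\beta$ and some group is not a singleton, then \eqref{eq:v} holds at $r=p$.
\end{proposition}

\subsection{Counterexamples.}\label{sec:counter}
Let $\alpha\in(0,1)$. Theorems 1 and 2 of \citet{Feser2023} claim the bounds $q_vp_0/p$ and $q_gm_0/m$, respectively, for the vMax and gMax sequences. In the present notation these are
\begin{align}
\nu_r&=z_r-c,\quad\text{where } c=\tfrac13\min_j a_j\omega_j,\label{eq:vmax}\\
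\omega_r&=\max_j\frac{F_{\rm FN}^{-1}(1-q_gr/m)-\sum_{k\in G_j}\nu_k}{p_j}.\label{eq:gmax}
\end{align}
The constant $a_j$ is described there as a number of active variables and is set to $\lfloor\alpha p_j\rfloor$ in practice. Any constants $a_j\in[0,p_j]$ are allowed here. The function $F_{\rm FN}$ is called a folded Gaussian distribution function. Read literally, it is that of $|Z|$, whereas the original proof uses it as that of $\|\mathbf Z_{p_j}\|_1$. Both readings are covered.

\begin{proposition}\label{prop:false}
\begin{enumerate}
\item[(i)] Under \eqref{eq:vmax}, the bound $\vFDR\le q_vp_0/p$ holds for all $\beta$ if and only if $c=0$ or every group is a singleton.
\item[(ii)] Let all groups have size $s$, and assume \eqref{eq:gmax} with either reading. If $s=1$, the bound $\gFDR\le q_gm_0/m$ holds for all $\beta$. If $s\ge2$ and $\omega_m>0$, it fails for some $\beta$.
\end{enumerate}
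\end{proposition}

Equations \eqref{eq:vmax} and \eqref{eq:gmax} refer to each other. The next two examples show that imposing them together does not help.

\subsubsection{Even groups.}
Take any $m$, $\alpha$ and $q_v$, groups of size $s\ge2$, and $a_j=a>0$. Choose $\omega_m\in(0,3z_p/a]$ and set
\[
\nu_r=z_r-\frac{a\omega_m}{3},\quad C=\min_j\sum_{k\in G_j}\nu_k,\quad q_g=1-F_{\rm FN}(C+s\omega_m),\quad \omega_r=\frac{F_{\rm FN}^{-1}(1-q_gr/m)-C}{s}.
\]
These weights are non-negative and non-increasing, and they solve both equations. By Proposition \ref{prop:false}, both claimed bounds fail, under either reading.

For instance, take $m=1$, $p=2$, $\alpha=1/2$, $q_v=0.1$, $\omega_1=3$ and $\beta=(M,0)$. Here $a=1$ is both $\lfloor\alpha p\rfloor$ and the true number of active variables. The claimed bound is $0.05$, but $\vFDR\to1-\Phi(z_2-1)\approx0.26$.

\subsubsection{The null model.}
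Under the second reading, the failure can be total at conventional levels. Take $m=1$, $\beta=0$, $q_v=q_g=0.1$ and $a=\lfloor\alpha p\rfloor$, and let $p\to\infty$. With $\bar z=p^{-1}\sum_rz_r$, the two equations are solved by
\[
c=\frac{\bar z-F_{\rm FN}^{-1}(0.9)/p}{1-3/a},\qquad\omega_1=\frac{3c}{a}.
\]
The Riemann sum $\bar z$ tends to $20\,\phi(\Phi^{-1}(0.95))\approx2.063$. By the law of large numbers, $F_{\rm FN}^{-1}(0.9)/p\to\sqrt{2/\pi}\approx0.798$. So $c$ has a limit strictly between $1$ and $z_p\approx1.645$, and $\sqrt p\,\omega_1\to0$. For large $p$, the weights are therefore positive and $\nu_1+\sqrt p\,\omega_1\le z_1-1$. By \eqref{eq:large} below, $\hat\beta\ne0$ as soon as some $|y_k|>z_1-1$. Since $\phi(u-1)=e^{u-1/2}\phi(u)$,
\[
p\,\PP(|Z|>z_1-1)\ge p\,e^{z_1-1/2}\,\PP(|Z|>z_1)=0.1\,e^{z_1-1/2}\to\infty.
\]
The $y_k$ are independent, so $\vFDR=\gFDR=\PP(\hat\beta\ne0)\to1$.

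\section{Discussion}
SGS does achieve bi-level FDR-control under orthogonal designs, but its two penalties do not help each other equally. A null group must overcome the variable penalty in order to be selected, so the group weights can be reduced. A null variable in an already selected group meets no group penalty to first order, so no positive constant can be subtracted from the BH sequence. This is where the original proof breaks (\S\ref{app:norm}).

Some questions are left open. Conditions \eqref{eq:v} and \eqref{eq:w} are shown to be necessary only at the last rank. The uneven partitions for which gMax happens to be valid have not been classified, and nothing is claimed for the relaxed mean sequences or for non-orthogonal designs. The counterexamples concern guarantees over all signals, and do not contradict the simulations of \citet{Feser2023}, which use other signals.

\appendix
\section{FDR-control proofs}\label{app:proofs}
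Several ideas below come from earlier work, although every step is proved here. Conditioning on everything except one null is standard (see \citealp{Wang2022}). Lemma \ref{lem:key} is a two-response form of the self-consistency condition of \citet{Blanchard2008}. Perturbing the solution downwards and upwards follows \citet{Bogdan2015} and \citet{Feser2023}. The penalty $P_S$ is modelled on the contracted norms of \citet{Bach2010}. The statistic $T_s$ is a sorted version of the soft-thresholded group norm of \citet{Simon2013}, which is adapted for screening in \citet{Feser2025}. The signals in Proposition \ref{prop:limit} mimic the Dirac-uniform configurations of multiple testing (see \citealp{Finner2009}).

\subsection{Variable and group FDR proof.}\label{app:main}
The two levels are handled together. A \textit{block} $B$ is a variable or a group, and it comes with a count $R$ and regions $E_r$:
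\[
\begin{array}{lll}
B=\{i\}:&R=R^v,&E_r=\{u\in\RR:|u|>\nu_r\},\\[3pt]
B=G_j:&R=R^g,&E_r=\{u\in\RR^{p_j}:T_{p_j}(u)>\sqrt{p_j}\,\omega_r\}.
\end{array}
\]

\begin{proof}[Proof of Theorems \ref{thm:var} and \ref{thm:grp}]
One deterministic fact is needed, which is proved in \S\ref{app:lemmas}.

\begin{lemma}\label{lem:key}
If $y$ and $y'$ agree outside a block $B$, and $B$ is selected at both, then $y_B\in E_{R(y')}$.
\end{lemma}

Let $B$ be null and fix $y_{B^c}$. If no value of $y_B$ leads to $B$ being selected, then $B$ contributes nothing. Otherwise, let $r\ge1$ be the smallest value of $R$ over those $y_B$ that do, attained at the response $y'$. This $r$ depends only on $y_{B^c}$. By its minimality and Lemma \ref{lem:key}, for every $y_B$,
\[
\frac{\mathbf 1\{B\text{ is selected at }y\}}{\max(R(y),1)}\le\frac{\mathbf 1\{y_B\in E_r\}}{r}.
\]
As $y_B$ is standard Gaussian and independent of $y_{B^c}$, the left side has expectation at most $\max_k\PP(\mathbf Z_{|B|}\in E_k)/k$. Summing over the null variables, or over the null groups, gives the two general bounds. Each summand is at most $q_v/p$ under \eqref{eq:v}, or $q_g/m$ under \eqref{eq:w}.
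\end{proof}

\subsubsection{Lemma proofs.}\label{app:lemmas}
For a set $S$ of variables, let $A(S)$ index the groups that meet $S$, and define
\[
P_S(d)=J_\nu^{|S|}(d_{S^c})+J_\omega^{|A(S)|}\big(N(d)_{A(S)^c}\big),\qquad d\in\RR^p.
\]
This is the penalty left once $S$ and its groups have taken the largest weights. It depends only on $d_{S^c}$. Lemma \ref{lem:key} will follow by subtracting two optimality conditions.

\begin{lemma}\label{lem:opt}
Let $b=\hat\beta(y)$.
\begin{enumerate}
\item[(a)] For every $S$, we have $y_{S^c}^\top b_{S^c}\ge P_S(b)+\|b_{S^c}\|_2^2$.
\item[(b)] If $S$ is the support of $b$, then $y_{S^c}^\top d_{S^c}\le P_S(d)$ for every $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<t<1$, obtain $\tilde b$ from $b$ by multiplying the entries outside $S$ by $1-t$. Let $\pi(i)$ be the rank of $|\tilde b_i|$, with ties broken arbitrarily. The $l$th largest entry outside $S$ has rank at most $|S|+l$. Using the matching $\pi$ for $b$ as well,
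\[
J_\nu(b)-J_\nu(\tilde b)\ge\sum_i\nu_{\pi(i)}\big(|b_i|-|\tilde b_i|\big)\ge t\sum_{i\notin S}\nu_{\pi(i)}|b_i|\ge tJ_\nu^{|S|}(b_{S^c}).
\]
The same argument applies to $J_\omega$, $N(b)$ and $N(\tilde b)$, because the group norms outside $A(S)$ are multiplied by $1-t$ and the others do not increase. Hence $P(b)-P(\tilde b)\ge tP_S(b)$. By optimality of $b$, this saving is at most the increase in the loss, which is $t(y-b)_{S^c}^\top b_{S^c}+O(t^2)$. Divide by $t$ and let $t\downarrow0$.

(b) We may assume $d_S=0$. For $j\in A(S)$, we have $N_j(b)>0$ and
\[
N_j(b+td)=\big(N_j(b)^2+t^2N_j(d)^2\big)^{1/2}=N_j(b)+O(t^2).
\]
For small $t>0$, the variables outside $S$ and the groups outside $A(S)$ rank last in $b+td$. As $J_\omega$ is Lipschitz, $P(b+td)=P(b)+tP_S(d)+O(t^2)$. The loss falls by $t\,y_{S^c}^\top d_{S^c}+O(t^2)$, so optimality of $b$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
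Let $b=\hat\beta(y)$, and let $d$ be $b$ with its entries in $B$ set to zero. Let $U$ be the support of $\hat\beta(y')$, and put $S=U\setminus B$. Take Lemma \ref{lem:opt}(a) for $y$ and $S$, and subtract Lemma \ref{lem:opt}(b) for $y'$, $U$ and $d$. The terms indexed by $(U\cup B)^c$ cancel on the left, because $y=y'$ there. Since $b_B\ne0$,
\begin{equation}\label{eq:diff}
y_B^\top b_B>P_S(b)-P_U(d)=\Delta_\nu+\Delta_\omega,
\end{equation}
where $\Delta_\nu$ and $\Delta_\omega$ are the differences of the variable terms and of the group terms.

Let $G_j$ be the group containing $B$. Then $j\in A(U)$, so $b$ and $d$ agree on all groups outside $A(U)$. If $A(S)=A(U)$, then $\Delta_\omega=0$. Otherwise $A(S)=A(U)\setminus\{j\}$, and $P_S(b)$ has one extra group, $G_j$, and one extra weight, $\omega_{|A(U)|}$. Matching these two gives
\begin{equation}\label{eq:dw}
\Delta_\omega\ge\omega_{|A(U)|}N_j(b)\ge0.
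\end{equation}

\textit{Variable case, $B=\{i\}$.} In the same way, $P_S(b)$ has one extra variable, $i$, and one extra weight, $\nu_{|U|}$. So $\Delta_\nu\ge\nu_{|U|}|b_i|$. Now \eqref{eq:diff} gives $|y_i|>\nu_{|U|}$, and $|U|=R^v(y')$.

\textit{Group case, $B=G_j$.} Here $j\notin A(S)$, so \eqref{eq:dw} applies. In the variable term of $P_S(b)$, match the last $p_j$ weights with $B$. The entries in $(U\cup B)^c$ then receive $\nu_{|S|+1},\nu_{|S|+2},\dots$ in sorted order. These are at least the weights $\nu_{|U|+1},\nu_{|U|+2},\dots$ that they receive in $P_U(d)$, where the zeros in $B\setminus U$ can be ranked last. So $\Delta_\nu\ge J_\nu^{p-p_j}(b_B)$, and \eqref{eq:diff} gives
\[
y_B^\top b_B>J_\nu^{p-p_j}(b_B)+\sqrt{p_j}\,\omega_{|A(U)|}\|b_B\|_2.
\]
As $|A(U)|=R^g(y')$, the claim follows from \eqref{eq:T}.
\end{proof}

\subsection{Choice of penalty sequence.}
Theorems \ref{thm:var} and \ref{thm:grp} are now proved. What remains concerns only necessity and the counterexamples. Taking $d$ to be a signed coordinate vector in Lemma \ref{lem:opt}(b) shows that
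\begin{equation}\label{eq:large}
|y_k|>\nu_1+\sqrt p\,\omega_1\implies\hat\beta_k\ne0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
By \eqref{eq:large}, every variable in $S=B^c$ is selected with probability tending to one. On that event, $B$ is selected if and only if $y_B^\top d_B>P_S(d)$ for some $d$. Indeed, if $B$ is selected, Lemma \ref{lem:opt}(a) supplies $d=\hat\beta$. If it is not, then $S$ is the support and Lemma \ref{lem:opt}(b) excludes every $d$.

In case (i), $S$ meets every group, so $P_S(d)=\nu_p|d_B|$ and the condition is $|y_B|>\nu_p$. In case (ii), $P_S(d)=J_\nu^{p-s}(d_B)+\sqrt s\,\omega_m\|d_B\|_2$, so by \eqref{eq:T} the condition is $T_s(y_B)>\sqrt s\,\omega_m$. The proportion of false discoveries is $1/p$ or $1/m$, respectively, when $B$ is selected, and zero otherwise. This gives the limits. The final claims follow because $p_0=1$ in (i) and $m_0=1$ in (ii).
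\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
(i) If $c=0$, Theorem \ref{thm:var} applies. If all groups are singletons, then $P=J_{\nu+\omega}$ and $c\le\omega_m/3$. So $\nu_r+\omega_r\ge z_r$, and Theorem \ref{thm:var} applies with the weights $(\nu+\omega,0)$. In every other case, $\nu_p<z_p$ and some group has size at least two, so the bound fails by Proposition \ref{prop:limit}.

(ii) If $s=1$, then $T_1(u)=(|u|-\nu_p)_+$ and $\omega_r=F_{\rm FN}^{-1}(1-q_gr/m)-\nu_p$. Hence $\PP(T_1(Z)>\omega_r)=q_gr/m$, and Theorem \ref{thm:grp} applies.

Now let $s\ge2$ and $\omega_m>0$. Let $L=\nu_{p-s+1}+\dots+\nu_p$, which is the smallest sum of $s$ variable weights. By \eqref{eq:gmax}, $L+s\omega_m\le F_{\rm FN}^{-1}(1-q_g)$. Since $\|\mathbf Z_s\|_1$ stochastically dominates $|Z|$, under either reading the set
\[
D_1=\{u:\|u\|_1>L+s\omega_m\}
\]
has standard Gaussian measure at least $q_g$. Taking $x\in\{-1,1\}^s$ in \eqref{eq:T} shows that $T_s>\sqrt s\,\omega_m$ on $D_1$. Taking $x=(1,0,\dots,0)$ shows the same on
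\[
D_2=\{u:u_1>\nu_{p-s+1}+\sqrt s\,\omega_m\}.
\]
The threshold in $D_2$ is strictly smaller than that in $D_1$. For $t$ strictly between them, a neighbourhood of $(t,0,\dots,0)$ lies in $D_2\setminus D_1$. Therefore $\PP(T_s(\mathbf Z_s)>\sqrt s\,\omega_m)>q_g$, and the bound fails by Proposition \ref{prop:limit}.
\end{proof}

\subsection{Norm results.}\label{app:norm}
Both original proofs rely on Lemma 7(i) of \citet{Feser2023}. It asserts that lowering $k$ entries of a positive vector in $\RR^s$ by $h$, keeping them positive, reduces its $\ell_2$ norm by at least $h(\sqrt s-\sqrt{s-k})\ge hk/(3\sqrt s)$. This is false. Lowering the second entry of $(M,1)$ by $1/2$ reduces the norm by less than $1/(2M)$. In the case $k=s$, used for the group theorem, the triangle inequality shows that the reduction is at most $h\sqrt s$, with equality only for constant vectors.

\end{document}
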